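# Mining Unlabeled Data for Adversarial Robustness Has a Sharp Price in Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Unlabeled data can supply the extra samples that adversarial robustness requires. However, the useful examples must first be found in a mostly irrelevant pool, by a classifier trained on labels. We ask how many labels this search takes in the Gaussian model with irrelevant data of Carmon et al. With unlimited computation, one label suffices. For efficient learners we find an explicit threshold, which to first order is the Ingster–Donoho–Jin boundary. Above it, iterated self-training recovers every relevant example together with its label, so irrelevant data costs nothing. Below it, polynomials of degree $d^{\Omega(1)}$ have bounded robust margin. For moderately rare relevant data the two bounds identify the critical pool size up to a factor $1+o(1)$. For sufficiently rare relevant data, the bipartite planted clique conjecture implies that every polynomial-time learner needs the same order of labels to beat chance.

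## 1 Introduction

In a $d$-dimensional Gaussian model where $n_0$ labels give nontrivial standard accuracy, robustness to $\ell_\infty$ perturbations of size $\epsilon$ takes about $\epsilon^2\sqrt{n_0d}$ examples [2]. Carmon et al. [1] show that the additional examples can be unlabeled. They also consider a pool of $\tilde n$ examples of which only a fraction $\alpha$ is relevant. For $\alpha$ not too small, they prove that self-training then needs $\tilde n\asymp\epsilon^2\sqrt{n_0d}/\alpha^2$.

Their experiments contain a step that their theory omits. A selection model, trained on all CIFAR-10 labels, first extracts 500K images from about 80 million. They point out that their study of label budgets does not charge for this step [1, Appendix C.5]. This suggests a question: *how many labels does it take to mine the pool?*

Our first result is an algorithm. Write $\alpha=(\tilde n/n_0)^{-\beta}$ and suppose the pool holds enough relevant examples for robustness. Iterated self-training finds all of them using
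$$n=\big(2\rho(\beta)+o(1)\big)\,n_0\log\frac{\tilde n}{n_0}\ \text{ labels},\qquad \rho(\beta)=\begin{cases}\beta-\frac12,&\frac12\le\beta\le\frac34,\\[2pt] (1-\sqrt{1-\beta})^2,&\frac34\le\beta<1.\end{cases}$$
For $\beta<3/4$ we locate the threshold to within $o(n_0)$ labels. In that range, as $n/n_0$ grows, the critical pool size becomes
$$\tilde n\sim \frac{2n_0}{\alpha^2}\,e^{-1-n/n_0}.$$
Thus every $n_0$ additional labels shrink the required pool by a factor of $e$.

Our second result is a matching lower bound for low-degree polynomials. It holds even if they may use the confidence scores of the labeled classifier in an arbitrary way. Our third result is a reduction from bipartite planted clique, which applies to all polynomial-time learners in a smaller range of parameters. Exhaustive search needs just one label, so these barriers are computational.

Section 2 describes the model and Section 3 states the results. Section 4 discusses related work and Section 5 concludes. Appendix A contains the proofs.

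## 2 Setup

**Gaussian model with irrelevant data.** A labeled or test example has $y$ uniform on $\{\pm1\}$ and $x\sim\mathcal N(y\mu,\sigma^2I_d)$. The learner sees $n$ labeled examples and an independent pool
$$\tilde x_i\sim\mathcal N(z_i\mu,\sigma^2I_d),\qquad i=1,\dots,\tilde n.$$
The hidden $z_i$ are i.i.d., equal to $1$ or $-1$ with probability $\alpha/2$ each and to $0$ otherwise. Example $i$ is *relevant* if $z_i\ne0$. This is the i.i.d. form of the model in [1, Section 3.3]. The learner knows $\alpha$ and $\sigma$.

**Error metrics.** The robust error $\mathrm{err}_{\rm rob}(f)$ is the probability that $f(x')\ne y$ for some $x'$ with $\|x'-x\|_\infty\le\epsilon$. Let $Q$ be the Gaussian tail function. For $f_\theta(x)=\operatorname{sign}(\theta^\top x)$,
$$\mathrm{err}_{\rm rob}(f_\theta)=Q\Big(\frac{\mu^\top\theta-\epsilon\|\theta\|_1}{\sigma\|\theta\|}\Big).\tag{1}$$
We call the argument of $Q$ the *robust margin*.

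**Parameter setting.** Following [1], we fix $\epsilon\in(0,\frac12)$ and take $\sigma^2=\sqrt{n_0d}$. We call $\mu$ *admissible* if $|\|\mu\|^2-d|\le d^{2/3}$. Define
$$s=(d/n_0)^{1/4},\qquad \kappa=n/n_0,\qquad M=\tilde n/n_0,\qquad \lambda=\alpha^2M.$$
We let $d\to\infty$ and assume, for a constant $c>0$, that
$$d^c\le n_0\le d^{1-c},\quad \tilde n\le d^{1/c},\quad \alpha\tilde n\ge3\epsilon^2\sqrt{n_0d},\quad\lambda\le1,\quad \frac{\log(1/\alpha)}{\log M}\to\beta.\tag{2}$$
Then $\log M\asymp\log d$ and $\beta\in[\frac12,1)$. Up to a logarithm, the third condition asks for the number of examples that a robust learner would need even if they were all labeled [2]. Pools with $\lambda>1$ are easier, and we return to them after Theorem 1. "With high probability" (w.h.p.) means with probability $1-o(1)$.

## 3 Theoretical results

The threshold involves the function
$$T(\lambda)=\max_{u\ge0}\,(u-\lambda\sinh u)=\operatorname{arccosh}(1/\lambda)-\sqrt{1-\lambda^2}.$$
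As $\lambda\to0$, $T(\lambda)=\log(2/\lambda)-1+o(1)$. Fix any $\delta>0$ and set
$$\kappa_\pm=\begin{cases}T(\lambda)\pm\delta,&\beta<3/4,\\ (2\rho(\beta)\pm\delta)\log M,&\beta\ge3/4.\end{cases}$$
Since $T(\lambda)=(2\beta-1+o(1))\log M$, this refines the formula in the introduction.

### 3.1 Mining with unlimited computation

We begin with a baseline, proved in Appendix A.2.

**Proposition 1.** *Under (2), an exhaustive search using one label has robust error at most $Q(\epsilon s/10)$ w.h.p., for every admissible $\mu$.*

### 3.2 Mining by iterated self-training

Let $\mathrm{pl}_\tau(t)=\operatorname{sign}(t)\mathbf 1\{|t|\ge\tau\}$ be a pseudo-label that may abstain. The symbol $\propto$ denotes normalization to unit length, and $\mathrm{clip}_\omega$ truncates entries to $[-\omega,\omega]$. Appendix A.3 specifies the parameters.

> **Algorithm 1: Iterated self-training**
>
> Divide all inputs by $\sigma$. Split the pool into matrices $X,X',X''$, with examples as rows, in proportions $1-2\gamma,\gamma,\gamma$.
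>
> 1. **Initialize.** Set $v_0\propto\sum_iy_ix_i$ and $h_{-1}=0$.
> 2. **Amplify.** For $k=0,\dots,K-1$, let $P_k$ and $\Pi_k$ project onto $\mathrm{span}(u_1,\dots,u_k)$ and $\mathrm{span}(v_0,\dots,v_k)$. Draw $\xi_k\sim\mathcal N(0,I)$ and set
> $$h_k=h_{k-1}+a_k(P_k^\perp Xv_k+P_k\xi_k),\qquad w_k=\mathrm{clip}_\omega(\alpha e^{-\kappa_k/2}\sinh h_k),$$
> $$u_{k+1}\propto P_k^\perp w_k,\qquad v_{k+1}\propto\Pi_k^\perp X^\top u_{k+1}.$$
> Finally let $v\propto\sum_{k\le K}a_kv_k$.
> 3. **Select.** Let $v'\propto(I-vv^\top)X'^\top\mathrm{pl}_\tau(X'v)$.
> 4. **Clean up.** Using threshold $2\sqrt{\log\tilde n}$, compute pseudo-labels $\hat z_i$ on $X''$ from $v'$. Let $v''\propto\sum_{X''}\hat z_i\tilde x_i$, and compute $\hat z_i$ on $X$ and $X'$ from $v''$ with the same threshold. Output $\hat\theta=\sum_i\hat z_i\tilde x_i$.

**Theorem 1.** *Assume (2) and $n\ge\kappa_+n_0$. For every admissible $\mu$, w.h.p. Algorithm 1 has $\hat z_i=z_i$ for all $i$, and*
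$$\mathrm{err}_{\rm rob}(f_{\hat\theta})\le Q(\epsilon s/10).$$
*It makes $O(\log\log d)$ passes over the pool.*

We prove Theorem 1 in Appendix A.3. Measure the quality of a unit vector $v$ by $(\mu^\top v/\sigma)^2$. The labels give quality $\kappa$, and a round of step 2 turns quality $u$ into about $\kappa+\lambda\sinh u$. This map has no fixed point exactly when $\kappa>T(\lambda)$. The projections stop the classifier from confirming its own noise, which lets us reuse the pool. For $\beta\ge3/4$ the signal is carried by a few very confident examples, and we skip step 2 by taking $K=0$.

**Comparison with one round of self-training.** Take $n=n_0$, as in [1]. Since $T(0.28)<1$, a pool of size
$$\tilde n\ge\max\big\{4\epsilon^2\sqrt{n_0d}/\alpha,\ \ 0.28\,n_0/\alpha^2\big\}$$
suffices, compared with $288\epsilon^2\sqrt{n_0d}/\alpha^2$ in [1, Theorem 3]. If $\lambda>1$, we first dilute the pool to size $\tilde n'=\lfloor\lambda\tilde n\rfloor$. Each slot independently takes the next real example with probability $0.9\tilde n/\tilde n'$, and synthetic noise otherwise. The new pool satisfies (2), for a smaller $c$, with $\lambda\to0.81$.

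### 3.3 A matching lower bound for low-degree learners

A *degree-$D$ learner* outputs a score $F(x)$ that is a polynomial of total degree at most $D$ in $(\tilde x_1,\dots,\tilde x_{\tilde n},x)$. Its coefficients may be arbitrary functions of the labeled data and of all the confidence scores $v_0^\top\tilde x_i$. Examples include any confidence-based selection followed by averaging, power iteration on a confidence-weighted covariance, and message passing with polynomial nonlinearities.

**Theorem 2.** *Assume (2), $1\le n\le\kappa_-n_0$ and $D=o(\sqrt{n_0})$, and let $\mu\sim\mathcal N(0,I_d)$. There is an event of probability $1-o(1)$, the same for all learners, conditionally on which every degree-$D$ learner satisfies*
$$\mathbb E\inf_{\|x'-x\|_\infty\le\epsilon}yF(x')\le2\sqrt{\mathbb EF(\sigma g)^2},\tag{3}$$
*where $g\sim\mathcal N(0,I_d)$ is independent of everything else. If $F(x)=\theta^\top x$, then also*
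$$\mathbb E\,\mu^\top\theta\le O\big(s^{-1}\log d\big)\sqrt{\mathbb E\|\theta\|_1^2}.\tag{4}$$

For a fixed linear score, the left side of (3) divided by $\sqrt{\mathbb EF(\sigma g)^2}$ is the robust margin. So (3) bounds an averaged robust margin by $2$, whereas just above the threshold Theorem 1 gives margin $d^{\Omega(1)}$. By (1), a linear classifier beats chance only when $\epsilon<\mu^\top\theta/\|\theta\|_1$. Inequality (4) says that this radius is polynomially small, again as a ratio of moments.

We prove Theorem 2 in Appendix A.4. The proof bounds the squared margin by a sum over connected multigraphs. Trees dominate the sum, and their generating function obeys the recursion of Algorithm 1.

### 3.4 A lower bound for all polynomial-time learners

We use the following form of the bipartite planted clique conjecture [17, Conjecture 2.3]. Algorithms may use real arithmetic and sample Gaussians.

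**Assumption 1.** *Let $R,d'$ be polynomially related, and let $k_1\le R^{1/2-\Omega(1)}$ and $k_2\le d'^{\,1/2-\Omega(1)}$. Every polynomial-time test has advantage $o(1)$ in distinguishing a uniform $R\times d'$ binary matrix from one with a uniformly placed all-ones $k_1\times k_2$ submatrix.*

**Theorem 3.** *Assume (2) and Assumption 1, and let $\mu$ be uniform on the sphere of radius $\sqrt d$. Suppose that $n\ge1$ and*
$$\sqrt{\kappa/2}+\sqrt{\log(\alpha\tilde n)}\le(1-\delta)\sqrt{\log(1/\alpha)}.\tag{5}$$
*Then every polynomial-time learner whose output $f$ can be evaluated in polynomial time has $\mathbb E\,\mathrm{err}_{\rm rob}(f)\ge\frac12-o(1)$.*

The proof is in Appendix A.5. Under Assumption 1, Theorems 1 and 3 show that the polynomial-time label complexity is $\Theta(n_0\log(1/\alpha))$ whenever $\alpha^2\tilde n\le d^{-c}$. The ratio of the two bounds approaches $1$ as $\log(\alpha\tilde n)/\log(1/\alpha)$ becomes small.

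## 4 Related work

**Unlabeled data and robustness.** Uesato et al. [3] and Zhai et al. [4] also show that unlabeled data closes the gap of [2], and Deng et al. [5] treat data from a shifted domain. The closest result to ours is [1, Theorem 3]. It concerns one estimator, and its bounds do not improve with more labels. Bubeck et al. [20] exhibit computational barriers to robustness in other distributions.

**Semisupervised Gaussian mixtures.** Lelarge and Miolane [6] compute the Bayes risk when all data is relevant. Azar and Nadler [7] show that labels can remove a computational gap when $\mu$ is sparse. Their lower bound concerns detection and leaves a region open below their algorithm. In our problem the sparsity is among examples, and we bound prediction directly.

**Planted structure with side information.** Step 2 is a form of approximate message passing, analyzed by Bolthausen's conditioning technique [14]. Exponential nonlinearities give the $1/e$ thresholds for hidden cliques and submatrices [10, 11]. Kadavankandy et al. [12] and Saad and Nosratinia [13] add side information in sparse graphs. The latter obtain the belief propagation threshold $1/(\Lambda e)$, where $\Lambda$ is the second moment of a bounded likelihood ratio, with a converse for local algorithms. Our small-$\lambda$ threshold $\lambda e^\kappa/2=1/e$ is its analogue. Our converse covers low-degree polynomials and side information of growing strength, and shows that a different law takes over at $\beta=3/4$. The function $\rho$ is the boundary of Ingster [8] and Donoho and Jin [9], who derived it as a statistical limit for detecting sparse mixtures.

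**Lower bound techniques.** Schramm and Wein [15] developed low-degree bounds for estimation. Our dual certificate adapts that of Sohn and Wein [16] for planted submatrices to a covariance model with signed, non-identical priors. The reduction uses the Bernoulli-to-Gaussian map of Ma and Wu [18], and tests the learned classifier by Gaussian smoothing as in [21].

## 5 Conclusion

In a mostly irrelevant pool, labels make the search for relevant data tractable, and the number needed follows an explicit curve. Our evidence that the exact curve is optimal is a moment bound for low-degree polynomials. The reduction reaches only (5), and extending it to the full curve remains open. We have also assumed that $n_0$ grows polynomially and that irrelevant examples are pure noise. It would be useful to know the price of mining when they have structure of their own.

# Supplementary Material

## A Proofs

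### A.1 Preliminaries

From here on we divide all inputs and $\mu$ by $\sigma$. The noise is then standard, and admissible $\mu$ has $\|\mu\|^2=s^2(1+O(d^{-1/3}))$. Also $d=n_0s^4$, and the attack radius is $\epsilon s/\sqrt d$. By (1),
$$\mathrm{err}_{\rm rob}(f_\theta)\le Q(\mu^\top\theta/\|\theta\|-\epsilon s).\tag{6}$$
The notation $\tilde O$ hides fixed powers of $\log d$. We write $\zeta=d^{-c'}$ for a sufficiently small constant $c'>0$ depending on $c$ and $\beta$. The formula for $T$ gives
$$2/e\le\lambda e^{T(\lambda)}\le1,\qquad |T'(\lambda)|\le1/\lambda.\tag{7}$$

For $u>0$, let $\psi_u(h)=\alpha e^{-u/2}\sinh h$ and $\bar\psi_u(h)=\alpha e^{-u/2}\cosh h$. Let $z$ be distributed as $z_i$, let $h\sim\mathcal N(uz,u)$, and let $\mathbb E_0$ denote expectation given $z=0$. The likelihood ratio of $z=\pm1$ to $z=0$ is $e^{\pm h-u/2}$. Hence
$$\mathbb E[zf(h)]=\mathbb E_0[\psi_uf],\quad\mathbb E[z^2f(h)]=\mathbb E_0[\bar\psi_uf],\quad\mathbb E_0\psi_u^2=\alpha^2\sinh u,\quad\mathbb E_0\bar\psi_u^2=\alpha^2\cosh u.\tag{8}$$

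**Lemma 1.** *Let $\mu$ be admissible, and let $\Pi$ be an orthogonal projection whose rank and $\|\Pi\mu\|$ are $\tilde O(1)$. Let $\theta=\Pi^\perp(a\sqrt{n_0}\,\mu+g)$, with $a\ge0$ and $g$ standard Gaussian. With probability $1-O(1/d)$,*
$$\frac{\mu^\top\theta}{\|\theta\|}=(1+O(\zeta))\frac{a}{\sqrt{1+a^2/s^2}}+O(\zeta).$$

*Proof.* We have $\|\Pi^\perp\mu\|^2=s^2(1+O(\zeta))$. Gaussian concentration gives $\mu^\top\Pi^\perp g=\tilde O(s)$ and $\|\Pi^\perp g\|^2=d+\tilde O(\sqrt d)$. Since $\sqrt d=\sqrt{n_0}s^2$, it follows that $\mu^\top\theta/\sqrt d=a(1+O(\zeta))+O(\zeta)$ and $\|\theta\|^2/d=(1+a^2/s^2)(1+O(\zeta))$. ∎

In particular, $\mu^\top v_0=\sqrt\kappa+\tilde O(\zeta)$ w.h.p. whenever $\kappa=O(\log d)$.

### A.2 Proof of Proposition 1

Let $k=\lceil2\epsilon^2\sigma^2\rceil$, so that $ks^2\sim2\epsilon^2d$. W.h.p. the pool has at least $k$ relevant examples. For $w\in\{0,\pm1\}^{\tilde n}$ with $k$ nonzero entries, write
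$$\theta_w=k^{-1/2}\sum_iw_i\tilde x_i=b_w\mu+g_w,$$
where $b_w=w^\top z/\sqrt k$ and $g_w$ is standard Gaussian.

A union bound over at most $(2\tilde n)^k$ choices gives $\|g_w\|^2=d+o(d)$ and $\mu^\top g_w=\tilde O(s\sqrt k)$ for all $w$. Thus $\|\theta_w\|^2=b_w^2s^2+d+o(d)$ uniformly. The maximizer of $\|\theta_w\|$ therefore has $b_w^2\sim k$, and
$$|\mu^\top\theta_w|/\|\theta_w\|\sim\epsilon s\sqrt{2/(1+2\epsilon^2)}\ge1.15\,\epsilon s.$$
One labeled example determines the sign w.h.p., and (6) completes the proof. ∎

### A.3 Performance of iterated self-training

By decreasing $\delta$ we may assume $2\rho(\beta)+\delta<2$. We discard labels so that $n=\lceil\kappa_+n_0\rceil$.

**Parameters for $\beta\ge3/4$.** Take $\gamma=1/3$, $K=0$, $a_0=1$ and $\tau=\sqrt{2\log M}$.

**Parameters for $\beta<3/4$.** Let $X$ have $N$ rows and put $\lambda'=\alpha^2N/n_0$. By (7), we can choose the constant $\gamma$ so that $T(\lambda')\le T(\lambda)+\delta/2$. Define
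$$\kappa_{-1}=0,\qquad\kappa_k=\kappa+\lambda'\sinh\kappa_{k-1},\qquad a_k=\sqrt{\kappa_k-\kappa_{k-1}}.$$
The definition of $T$ gives $a_k^2\ge\kappa-T(\lambda')\ge\delta/2$. Let $K$ be the first index with $\kappa_K\ge\kappa+3\log\log d$, so $K=O(\log\log d)$. By (7), $\lambda'e^{\kappa_k}=O(\log^3d)$ for $k<K$, and so $\kappa_K=\tilde O(1)$. Finally set
$$q=3-4\beta\in(0,1],\qquad\omega=M^{-q/8},\qquad\underline\kappa=\kappa+3\log\log d-1,\qquad\tau=2\sqrt{\underline\kappa}.$$

**Lemma 2.** *If $\beta<3/4$, then w.h.p. $|\mu^\top v_k-a_k|\le\sqrt\zeta$ for all $k\le K$.*

*Proof.* Write $X=z\mu^\top+G$, $m_k=\mu^\top v_k$ and $b_k=z^\top u_k$.

*The noise is fresh in every round.* We claim that, given $z$ and the history before round $k$, the matrix $P_k^\perp G\Pi_{k-1}^\perp$ is standard Gaussian on the corresponding subspaces (with $\Pi_{-1}=0$). Indeed, round $k$ first reveals the product of this matrix with $v_k$, which is independent of $P_k^\perp G\Pi_k^\perp$. It then reveals the product of the transpose of the latter matrix with $u_{k+1}$, which is independent of $P_{k+1}^\perp G\Pi_k^\perp$. The claim follows by induction. Consequently
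$$P_k^\perp Xv_k+P_k\xi_k=m_kP_k^\perp z+g_k,\qquad\Pi_k^\perp X^\top u_{k+1}=\Pi_k^\perp(b_{k+1}\mu+g_k'),\tag{9}$$
where each of $g_k,g_k'$ is standard Gaussian given $z$ and everything preceding it.

*An ideal process.* For $k<K$ define
$$h_k^\circ=\kappa_kz+\sum_{j\le k}a_jg_j,\qquad w_k^\circ=\mathrm{clip}_\omega\,\psi_{\kappa_k}(h_k^\circ),\qquad\bar w_k=\min\{\bar\psi_{\kappa_k}(h_k^\circ),\omega\}.$$
The coordinates of this process are i.i.d. Using $\cosh^ph\le\cosh(ph)$ for $p\ge1$,
$$\mathbb E_0[\bar\psi_{\kappa_k}^2;\ \bar\psi_{\kappa_k}>\omega]\le\omega^{-q}\,\mathbb E_0\bar\psi_{\kappa_k}^{2+q}\le\alpha^2e^{\kappa_k}\big(\alpha e^{(3+q)\kappa_k/2}/\omega\big)^q.$$
Since $e^{\kappa_k}=M^{2\beta-1+o(1)}$, we have $\alpha e^{(3+q)\kappa_k/2}\le M^{-q/4+o(1)}$. Thus $(N/n_0)\,\mathbb E_0(w_{k,i}^\circ-\psi_{\kappa_k})^2=O(\zeta^2)$.

Under $\mathbb E_0$, the sequence $\psi_{\kappa_k}(h_{k,i}^\circ)$ is a martingale, so its covariance at times $j\le k$ is $\alpha^2\sinh\kappa_j$. By (8),
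$$\mathbb E\sum_i|z_i|\bar w_{k,i}\le n_0\lambda'\cosh\kappa_k=\tilde O(n_0).$$
In particular, relevant rows contribute $\tilde O(\omega n_0)$ to $\mathbb E\langle w_j^\circ,w_k^\circ\rangle$. The sums $\langle w_j^\circ,w_k^\circ\rangle$ and $\langle z,w_k^\circ\rangle$ have variance at most $\mathbb E\|w_k^\circ\|^2=\tilde O(n_0)$. So (8), Chebyshev's inequality and Markov's inequality show that w.h.p., for all $j\le k<K$,
$$\frac{\langle w_j^\circ,w_k^\circ\rangle}{n_0}=\lambda'\sinh\kappa_j+\tilde O(\zeta),\quad\frac{\langle z,w_k^\circ\rangle}{n_0}=\lambda'\sinh\kappa_k+\tilde O(\zeta),\quad\sum_i|z_i|\bar w_{k,i}=\tilde O(n_0).\tag{10}$$

*Comparison with the algorithm.* Suppose inductively that $|m_j-a_j|\le\Delta_k$ for $0\le j\le k$ and $|b_j/\sqrt{n_0}-a_j|\le\Delta_k$ for $1\le j\le k$, where $\zeta\le\Delta_k\le\sqrt\zeta$. Lemma 1 starts the induction with $\Delta_0=\tilde O(\zeta)$. The hypothesis gives $\|P_kz\|^2=\sum_{j\le k}b_j^2=\tilde O(n_0)$. By (9), for each $j\le k$,
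$$h_j-h_j^\circ=\vartheta z+r,\qquad|\vartheta|=\tilde O(\Delta_k),\quad\|r\|=\tilde O(\sqrt{n_0}).$$

Where clipping is inactive, the weight function has derivative $\bar\psi\le|\psi|+\alpha\le2\omega$. Also $\bar\psi(h+t)\le e^{|t|}\bar\psi(h)$. Hence
$$|w_{j,i}-w_{j,i}^\circ|\le3\bar w_{j,i}\big(|\vartheta z_i|+|r_i|\big)+2\omega\mathbf 1\{|r_i|>\tfrac12\}.$$
By (10), $\sum_iz_i^2\bar w_{j,i}^2=\tilde O(\omega n_0)$. At most $4\|r\|^2$ indices have $|r_i|>\frac12$. Cauchy–Schwarz now gives
$$\frac{\|w_j-w_j^\circ\|}{\sqrt{n_0}}+\frac{|\langle z,w_j-w_j^\circ\rangle|}{n_0}=\tilde O(\Delta_k+\sqrt\omega)=\tilde O(\Delta_k).$$

Set $f_{j+1}=(w_j-w_{j-1})/(a_{j+1}\sqrt{n_0})$, with $w_{-1}=0$. Note that $a_{j+1}^2=\lambda'(\sinh\kappa_j-\sinh\kappa_{j-1})$. By (10) and the last display, the Gram matrix of $f_1,\dots,f_{k+1}$ is $I+\tilde O(\Delta_k)$, and $z^\top f_j/\sqrt{n_0}=a_j+\tilde O(\Delta_k)$.

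The $u_j$ are the Gram–Schmidt orthonormalization of the $f_j$. Therefore $u_{k+1}-f_{k+1}$ is a combination of the $f_j$ with coefficients $\tilde O(\Delta_k)$, and $b_{k+1}/\sqrt{n_0}=a_{k+1}+\tilde O(\Delta_k)$. Lemma 1 applied to (9) gives $m_{k+1}=a_{k+1}+\tilde O(\Delta_k)$.

The hidden factors are uniform in $k$. So $\Delta_K\le\zeta(\log d)^{O(K)}\le\sqrt\zeta$, which closes the induction. ∎

**Proof of Theorem 1.** Let $m=\mu^\top v$. By Lemmas 1 and 2, w.h.p. $m=\tilde O(1)$. Moreover $m\ge\sqrt{\underline\kappa}$ if $\beta<3/4$, and $m\ge\sqrt{\kappa-1}$ otherwise.

Consider step 3, with $w=\mathrm{pl}_\tau(X'v)$ and $p_1=Q(\tau-m)$. Since $Q(\tau+m)\le e^{-2m\tau}p_1$,
$$\mathbb Ez_iw_i\ge\alpha p_1/2,\qquad\mathbb E(z_iw_i)^2\le2\alpha p_1,\qquad\mathbb Ew_i^2\le2Q(\tau)+2\alpha p_1.$$
We check below that $M\alpha p_1\to\infty$. Chebyshev's inequality then gives, w.h.p., $z^\top w>0$ and
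$$a^2:=\frac{(z^\top w)^2}{n_0\|w\|^2}\gtrsim\min\Big\{M\alpha p_1,\ \frac{\lambda p_1^2}{Q(\tau)}\Big\}.$$
We estimate the two terms using $Q(t)\asymp e^{-t^2/2}/t$ for $t\ge1$.

- If $\beta<3/4$, the first is at least $M^{3/2-2\beta+o(1)}$. The second is $\gtrsim\lambda e^{\underline\kappa}/\sqrt{\underline\kappa}\gtrsim\log^{5/2}d$, by (7).
- If $\beta\ge3/4$, they are at least $M^{\delta'+o(1)}$ and $M^{2\delta'+o(1)}$, where $\delta'=1-\beta-(1-\sqrt{\rho(\beta)+\delta/2})^2>0$.

The noise of $X'$ orthogonal to $v$ is independent of $(w,z)$. So Lemma 1 yields $\mu^\top v'\gtrsim\min\{a,s\}\gg\sqrt{\log\tilde n}$.

Suppose a unit vector is independent of a batch and has inner product at least $4\sqrt{\log\tilde n}$ with $\mu$. Then thresholding at $2\sqrt{\log\tilde n}$ recovers every $z_i$ in the batch, except with probability $2/\tilde n$. This applies to $v'$ and $X''$. Hence $v''$ w.h.p. equals the normalization of $\sum_{X''}z_i\tilde x_i$. That vector is independent of $X$ and $X'$, and by Lemma 1 its inner product with $\mu$ is $\Omega(s)$. So all remaining $z_i$ are recovered too.

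Finally, w.h.p. there are at least $2\epsilon^2n_0s^2$ relevant examples. Lemma 1 applied to $\sum_iz_i\tilde x_i$ gives $\mu^\top\hat\theta/\|\hat\theta\|\ge(1.15-o(1))\epsilon s$, and (6) completes the proof. ∎

### A.4 The low-degree lower bound

We first prove a general inequality. Let $Y=z\nu^\top+G$ have rows indexed by $\{0\}\cup I\cup J$ and $d'\le d$ columns. Here $G$ is standard Gaussian, $\nu\sim\mathcal N(0,\varsigma I_{d'})$ with $\varsigma\le\sigma^{-2}$, and $G$, $\nu$ and the $z_i$ are independent. The variable $z_0$ is a uniform sign, and the other $z_i$ lie in $\{0,\pm1\}$. For $i\in J$ they are deterministic. For $i\in I$ assume $p_i=\mathbb Ez_i^2<1$, and set
$$A_i=\frac{(\mathbb Ez_i)^2}{1-p_i}\ \le\ B_i=\frac{p_i^2}{1-p_i}.$$
Let $Y^0$ be the same matrix with $z_0$ replaced by $0$.

Consider a multigraph $H$ on the rows, with loops allowed. Write $|H|$ for its number of edges and $H_{ab}$ for their multiplicities, and define
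$$H!=2^{\#\text{loops}}\prod_{a\le b}H_{ab}!,\qquad z^H=\prod_az_a^{\deg_Ha}.$$
Let $V(H)$ be the vertex set of the component of $0$ after deleting $J$. Call $H$ a *cluster* if every edge touches $V(H)$. Let $\mathcal H_H(G)$ be the Wick version of $\prod_{a\le b}(G_a^\top G_b)^{H_{ab}}$, obtained by replacing each monomial with the corresponding monic Hermite polynomial.

**Lemma 3.** *For real coefficients $c_H$ supported on $|H|\le D/2$,*
$$\mathbb E\Big(\sum_Hc_H\mathcal H_H(G)\Big)^2\le\sum_H(d+D)^{|H|}H!\,c_H^2.$$

*Proof.* Terms with different $|H|$ are orthogonal, so fix $|H|=\ell$. Each $H$ is represented by $N_H=2^\ell\ell!/H!$ sequences $(a_1,b_1,\dots,a_\ell,b_\ell)$. Let the tensor $S$ equal $c_H/N_H$ on these sequences, so that $\|S\|^2=\sum_Hc_H^2/N_H$. Let $\mathsf I=I_{d'}^{\otimes\ell}$.

Our polynomial is the Wick version of $\langle S\otimes\mathsf I,G^{\otimes2\ell}\rangle$. Its second moment is
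$$\sum_{\pi\in\mathfrak S_{2\ell}}\langle S,\pi S\rangle\langle\mathsf I,\pi\mathsf I\rangle\le\|S\|^2\sum_\pi\langle\mathsf I,\pi\mathsf I\rangle=\|S\|^2\,2^\ell\ell!\ \mathbb E\|G_0\|^{2\ell}.$$
The inequality uses $\langle\mathsf I,\pi\mathsf I\rangle\ge0$, and the equality is Isserlis' formula. Finally, $\mathbb E\|G_0\|^{2\ell}=d'(d'+2)\cdots(d'+2\ell-2)\le(d+D)^\ell$. ∎

**Lemma 4.** *Let $\eta=(d+D)/\sigma^4$. Every polynomial $F$ of degree at most $D$ satisfies $\mathbb E[z_0F(Y)]\le\sqrt{\Gamma\,\mathbb EF(Y^0)^2}$, where*
$$\Gamma=\sum_C\frac{\eta^{|C|}}{C!}\prod_{\substack{i\in V(C)\setminus0\\\deg_Ci\text{ odd}}}A_i\prod_{\substack{i\in V(C)\setminus0\\\deg_Ci\text{ even}}}B_i.$$
*The sum is over clusters with at most $D/2$ edges that touch no $j\in J$ with $z_j=0$.*

*Proof.* Let $L_{ab}=\sum_j\partial_{aj}\partial_{bj}$ and $L^H=\prod_{a\le b}L_{ab}^{H_{ab}}$. Taylor expansion and averaging over $\nu$ give
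$$\mathbb E[F(Y)\mid z]=\mathbb E_G\big[(e^{\frac\varsigma2\sum_{a,b}z_az_bL_{ab}}F)(G)\big]=\sum_H\frac{\varsigma^{|H|}}{H!}z^H\,\mathbb E[(L^HF)(G)].\tag{11}$$

Every $H$ splits uniquely into a cluster $C$, made of the edges touching $V(H)$, and an arbitrary multigraph $H'$ avoiding $V(C)$. We have $H!=C!\,H'!$, and $z_0z^C$ is independent of $z^{H'}$. Multiply (11) by $z_0$ and average over $z$. Then sum over $H'$ by applying (11) to $L^CF$. This yields
$$\mathbb E[z_0F(Y)]=\sum_Cc_C\,\mathbb E\big[(L^CF)(Y^0)\ \big|\ z_i=0\text{ for }i\in V(C)\setminus0\big],\qquad c_C=\frac{\varsigma^{|C|}}{C!}\mathbb E[z_0z^C].$$
Only clusters with $|C|\le D/2$ contribute. By Gaussian integration by parts, the right side equals $\mathbb E[F(Y^0)U]$, where
$$U=\sum_{|C|\le D/2}c_C\,\mathcal H_C(G)\prod_{i\in V(C)\setminus0}\frac{\mathbf 1\{z_i=0\}}{1-p_i}.$$
Apply Lemma 3 conditionally on $z$, and then average. Odd moments of $z_i$ equal $\mathbb Ez_i$ and positive even moments equal $p_i$, so $\mathbb EU^2\le\Gamma$. Cauchy–Schwarz completes the proof. ∎

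**Proof of Theorem 2.** After rescaling, $\mu\sim\mathcal N(0,\sigma^{-2}I)$, which is admissible w.h.p. Also $\eta\sim1/n_0$. Write $\mu=mv_0+\nu$ with $\nu\perp v_0$, and let $t_i=v_0^\top\tilde x_i$.

If $\beta<3/4$, take $J=\emptyset$. Otherwise take $J=\{i:|t_i|>\tau\}$ with $\tau=\sqrt{2\log M}$. Let $I$ index the rest of the pool. Let $\mathcal F$ be generated by the labeled data, $m$, all $t_i$, and $(z_j)_{j\in J}$.

Given $\mathcal F$, the vector $\nu$ is centered Gaussian on $v_0^\perp$ with variance $(\sigma^2+n)^{-1}$. The $z_i$ are independent of each other and of $\nu$. For $i\in I$, with the functions evaluated at $h=mt_i$,
$$\mathbb E[z_i\mid\mathcal F]=\frac{\psi_{m^2}}{1-\alpha+\bar\psi_{m^2}},\qquad p_i=\frac{\bar\psi_{m^2}}{1-\alpha+\bar\psi_{m^2}}.\tag{12}$$
The denominator is the density of $t_i$ relative to $\mathcal N(0,1)$.

Let $\mathcal E_0$ be the event that $m^2\le\kappa+\delta/2$ and $\|v_0\|_\infty\le3\sqrt{\log d/d}$. It holds w.h.p., by Lemma 1 and because $v_0$ is uniform on the sphere. On $\mathcal E_0$ we have $\|mv_0\|_\infty=O(\log d/\sqrt d)$, so the attack
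$$x'=x-ymv_0=y\nu+g$$
is allowed. Condition also on the independent variable $v_0^\top g$. Lemma 4 then applies to the projections of $x'$ (row $0$) and of the pool onto $v_0^\perp$. By Cauchy–Schwarz, (3) follows once we find $\mathcal E\subseteq\mathcal E_0$ in $\mathcal F$, of probability $1-o(1)$, with $\mathbb E[\Gamma\mid\mathcal E]\le4$.

*The case $\beta<3/4$.* Take $\mathcal E=\mathcal E_0$ and $\bar\kappa=T(\lambda)-\delta/2$. Then $\bar\kappa\ge\delta/2$, and $m^2\le\bar\kappa$ on $\mathcal E$. Given $m$ and the labeled data, the scores are independent. By (8) and (12),
$$\mathbb EA_i\le\frac{\alpha^2\sinh\bar\kappa}{1-\alpha},\qquad\mathbb EB_i\le\frac{\alpha^2\cosh\bar\kappa}{1-\alpha}.$$
We may therefore substitute these two constants for $A_i$ and $B_i$ in $\Gamma$.

Each cluster is a spanning tree together with extra edges on at most $(D+1)^2$ pairs. An extra edge changes at most two degree parities. Summing over extra edges thus multiplies the weight of a tree by at most
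$$\exp\big(\eta(D+1)^2\coth^2\bar\kappa\big)=1+o(1).$$

Let $W_\ell$ be the total weight of branches with at most $\ell$ levels, including the edge to the parent, so $W_0=0$. A vertex with $j$ children has degree $j+1$, and its child branches contribute at most $W_\ell^j/j!$. With $\bar\lambda=\eta\tilde n\alpha^2/(1-\alpha)\sim\lambda$, we obtain
$$W_{\ell+1}\le\bar\lambda\,(\sinh\bar\kappa\cosh W_\ell+\cosh\bar\kappa\sinh W_\ell)=\bar\lambda\sinh(\bar\kappa+W_\ell).$$

Since $T(\lambda)\ge\delta$, for large $d$ we have $\bar\lambda<1$, and (7) gives $\bar\kappa\le T(\bar\lambda)$. The number $W=\sqrt{1-\bar\lambda^2}$ satisfies $\bar\lambda\sinh(T(\bar\lambda)+W)=W$. By induction $W_\ell\le W\le1$ for all $\ell$. Trees rooted at $0$ have total weight at most $e^W$, so $\mathbb E[\Gamma\mid\mathcal E]\le e+o(1)$.

*The case $\beta\ge3/4$.* On $\mathcal E_0$ we have $m^2\le2r\log M$, where $r=\rho(\beta)-\delta/4$. Let $k_J$ count the relevant examples in $J$. Given $m$ and the labeled data,
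$$\mathbb E\,\eta k_J\le2\eta\alpha\tilde n\,Q(\tau-|m|)\le M^{1-\beta-(1-\sqrt r)^2+o(1)}=d^{-\Omega(1)}.$$
Next, (12) and $\cosh^2h\le\cosh2h$ give
$$\mathbb E\,\eta\sum_{i\in I}B_i=\frac{\eta\tilde n}{1-\alpha}\mathbb E_0\big[\bar\psi_{m^2}^2;\,|t|\le\tau\big]\lesssim\lambda e^{m^2-(2|m|-\tau)_+^2/2}\le M^{1-2\beta+\phi(r)+o(1)},$$
where $\phi(r)=2r-(2\sqrt r-1)_+^2$. The function $\phi$ is strictly increasing on $[0,1]$, and $\phi(\rho(\beta))=2\beta-1$. So this expectation is also $d^{-\Omega(1)}$.

Let $\mathcal E$ be the part of $\mathcal E_0$ on which $\eta k_J$ and $\eta\sum_IB_i$ are at most $1/\log d$. It holds w.h.p. by Markov's inequality. Replace each $A_i$ by $B_i$. For a spanning tree on $V$, extra edges now cost a factor of at most $\exp(\eta(D+1)^2+\eta k_J|V|)$. Absorbing $e^{\eta k_J}$ into each vertex weight gives
$$W_{\ell+1}\le e^{\eta k_J}\Big(\eta\sum_IB_i\Big)e^{W_\ell}.$$
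Hence $\sup_\ell W_\ell=o(1)$, and $\Gamma\le1+o(1)$ on $\mathcal E$. This proves (3).

*Linear classifiers.* Given $\mathcal F$, let $\hat\nu$ be the $L^2$ projection of $\nu$ onto vector-valued polynomials of degree at most $D-1$ in the projected pool. Lemma 4 with $F=\hat\nu^\top Y_0$ gives $\mathbb E[\|\hat\nu\|^2\mid\mathcal F]\le\Gamma$.

The conditional model and this polynomial space are invariant under rotations of $v_0^\perp$. By uniqueness the projection is equivariant, so $\hat\nu$ is spherically symmetric in $v_0^\perp$. Therefore $\mathbb E[\|\hat\nu\|_\infty^2\mid\mathcal F]=O(\Gamma\log d/d)$. Conditionally on $\mathcal E$,
$$\mathbb E\mu^\top\theta=\mathbb E(mv_0+\hat\nu)^\top\theta\le\sqrt{\mathbb E\|mv_0+\hat\nu\|_\infty^2\ \mathbb E\|\theta\|_1^2}=O\Big(\frac{\log d}{\sqrt d}\Big)\sqrt{\mathbb E\|\theta\|_1^2}.$$
Undoing the rescaling multiplies the bound by $\sigma=\sqrt d/s$, which gives (4). ∎

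### A.5 Proof of Theorem 3

Suppose a learner has expected robust error at most $\frac12-2\chi$ along a subsequence, for a constant $\chi>0$. We construct a test that contradicts Assumption 1.

*The source instance.* Let $\bar k=\alpha\tilde n$, and take
$$k_1=\lceil\bar k\log d\rceil,\qquad R=\lceil k_1\bar k\alpha^{-\delta}\rceil,\qquad d'=d-1,\qquad k_2=\lceil s^2\log^4d\rceil.$$
Then $k_1^2/R=\tilde O(\alpha^\delta)$ and $k_2^2/d'=\tilde O(1/n_0)$, so Assumption 1 applies. Put $p=k_1/R\sim\alpha^\delta/\bar k$.

We use only $R'=3\lceil\bar k/p\rceil=o(R)$ rows. Drawing $R'$ of $R$ binary items with and without replacement gives laws within total variation $4R'/R$ [19]. We may therefore treat these rows as planted independently with probability $p$.

*Labeled data.* Draw $\mu'$ uniformly from the sphere of radius $s$ and generate the labeled data from it. Compute $v_0$ and $m=\mu'^\top v_0$. The likelihood depends on the mean only through its inner product with $v_0$. So the labeled data has the correct joint law with $\mu=mv_0+\nu$, where $\nu$ is a fresh uniform vector of length $\sqrt{s^2-m^2}$ in $v_0^\perp$.

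*Gaussian rows.* Let $\varphi$ be the standard normal density and let $0\le b\le1/\log d$. Map a bit $1$ to a sample from $\varphi(\cdot-b)$. Map a bit $0$ to a sample from the normalized positive part of $2\varphi-\varphi(\cdot-b)$. The latter function is negative only beyond $(\log2)/b$. So a fair bit maps to $\mathcal N(0,1)$, up to total variation $e^{-\Omega(\log^2d)}$.

Apply this map with $b=\sqrt{(s^2-m^2)/k_2}\le\log^{-2}d$ to two thirds of the rows, the *training rows*. Apply it with $b\log d$ to the remaining *test rows*. Send all rows through one uniformly random isometry from $\mathbb R^{d-1}$ onto $v_0^\perp$. Add an independent $\mathcal N(0,1)$ component along $v_0$ to each test row.

Up to negligible total variation, unplanted rows are now pure noise. Planted training rows have mean $\nu$, and planted test rows have mean $\nu\log d$, with $\nu$ distributed as required.

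*The pool.* For each $i$, draw $t_i$ from the law of $mz_i+\mathcal N(0,1)$, and compute $p_i$ by (12).

- If $p_i\le p$, then with probability $p_i/p$ take the next training row $r$. Draw $\tilde y_i$ from the law of $z_i$ given $t_i$ and $z_i\ne0$, and output $t_iv_0+\tilde y_ir$.
- In all other cases, output $t_iv_0$ plus fresh noise in $v_0^\perp$.

The number of rows consumed is binomial with mean at most $\bar k/p$, so w.h.p. they suffice. In the planted case, the output has the correct conditional law whenever $p_i\le p$. For $|t_i|\le|m|+\sqrt{2\log\bar k}$, condition (5) and $m=\sqrt\kappa+\tilde O(\zeta)$ give
$$p_i\le\frac{2\alpha}{\bar k}\exp\Big(\big(|m|/\sqrt2+\sqrt{\log\bar k}\big)^2\Big)\le\frac{3\alpha^{1-(1-\delta)^2}}{\bar k}\le p.$$
The expected number of relevant examples outside this range is at most $2\bar kQ(\sqrt{2\log\bar k})=o(1)$. Thus $\mu$ and the data are jointly within total variation $o(1)$ of the true model.

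*The test.* Run the learner to obtain $f$, and let $\bar f(x)=(f(x)-f(-x))/2$. Define
$$\Psi(r)=\mathbb E_g\,\bar f\Big(r/\log d+\sqrt{1-\log^{-2}d}\ g\Big).$$
By sampling, estimate $\Psi$ to within $\chi/6$ on every test row. Accept if some estimate exceeds $2\chi/3$.

The function $\Psi$ is odd. It is also $O(1/\log d)$-Lipschitz, as a rescaled Gaussian smoothing of a bounded function. A noise row therefore has $\Psi>\chi/3$ with probability $e^{-\Omega(\log^2d)}$. By a union bound, the test accepts a uniform matrix with probability $o(1)$.

In the planted case, with probability at least $\chi-o(1)$, the classifier has robust error at most $\frac12-\chi$ and the attack $x\mapsto x-ymv_0$ is allowed. On that event,
$$\mathbb E_g\Psi(\nu\log d+g)=\mathbb E_g\bar f(\nu+g)=\mathbb E_{y,g}[yf(y\nu+g)]\ge2\chi.$$
Since $\Psi\le1$, each planted test row independently has $\Psi\ge\chi$ with probability at least $\chi$. The number of planted test rows tends to infinity w.h.p. So the test accepts with probability at least $\chi-o(1)$, contradicting Assumption 1. ∎
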